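# Probability measures with prescribed marginals: a proof of continuity by explicit local sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For compact Hausdorff spaces $X_1,\dots,X_k$, the set of regular probability measures on $\prod X_i$ with given marginals depends continuously on the marginals. We give a short proof of this known theorem by writing down continuous local sections of the marginal map. They are obtained by adding constants to the members of a strictly positive partition of unity.

## 1 Introduction

Savchenko and Zarichnyi [8, Section 3] proved that, for finitely many compact Hausdorff spaces, the correspondence sending a tuple of probability measures to the set of measures with these marginals is continuous. This note concerns that theorem, the main result of their article; the unrelated articles in the same journal issue are not considered. Earlier results of this kind are due to Eifler [3], Schief [9] and Bergin [1]. Their interest in economics is that they make Berge's maximum theorem applicable to optimization under marginal constraints.

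The proof in [8] passes from finite spaces to zero-dimensional ones and then to arbitrary compacta, using bicommutative diagrams and Shchepin's inverse spectra. Two other methods are known to us.

- Ghossoub and Saunders [4], for two Polish spaces, couple each old marginal with the new one near the diagonal and then apply the gluing lemma. Bogachev and Popova [2] do this for finitely many completely regular spaces and obtain quantitative bounds. These proofs are short, but besides gluing they need Strassen's description of the Prokhorov metric or Kantorovich duality.
- Kozhan [5], for two Tychonoff spaces, first reduces to a grid of disjoint open rectangles. He places a product of conditional measures on each rectangle, lowers the weights until the result fits under the new marginals, and couples the mass left over.

We give a single formula, (4) below, that has exactly the required marginals and is visibly continuous in them. It needs no gluing, duality, disjoint rectangles or correction for leftover mass. The only estimate is made at one fixed measure. Beyond the definition of product measures, we use only partitions of unity and the Stone–Weierstrass theorem.

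The closest earlier argument is Kozhan's, with which ours shares the use of mixtures of product measures. The approximation (2) is familiar for copulas [7], and centering functions in order to preserve marginals is the device behind Sarmanov distributions [6]. What we add is the shift (3) of a strictly positive partition of unity, which fits the mixture to new marginals without changing its weights. For the contents of [1, 3, 9] we rely on later accounts.

## 2 Preliminaries

Let $X_1,\dots,X_k$ be nonempty compact Hausdorff spaces, and let $X=\prod X_i$. By $P(X)$ we mean the compact space of regular Borel probability measures on $X$ with the weak\* topology. We write $\mu(f)=\int f\,d\mu$, and $f\mu$ is the measure with density $f$ with respect to $\mu$.

### 2.1 Products and marginals

Put $(g_1\otimes\dots\otimes g_k)(x)=\prod g_i(x_i)$. By the Stone–Weierstrass theorem, such products of continuous functions $g_i\colon X_i\to[0,1]$ span a dense subspace of $C(X)$. Their integrals therefore generate the topology of $P(X)$.

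The product of measures $\mu_i\in P(X_i)$ is the measure $\bigotimes\mu_i\in P(X)$ whose value on $g_1\otimes\dots\otimes g_k$ is $\prod\mu_i(g_i)$. Its marginals are the $\mu_i$. Thus the continuous map
$$M\colon P(X)\to\prod P(X_i),$$
which sends a measure to the tuple of its marginals, is onto.

The Vietoris topology on the nonempty compact subsets of $P(X)$ is generated by the sets $\{K: K\subset O\}$ and $\{K:K\cap O\ne\emptyset\}$, with $O$ open. Their preimages under the correspondence $\mu\mapsto M^{-1}(\mu)$ are, respectively, the complement of the compact set $M(P(X)\setminus O)$ and the set $M(O)$. Hence *the correspondence is continuous if and only if $M$ is open.*

### 2.2 Partitions of unity

Fix $\lambda\in P(X)$, with marginals $\mu_1,\dots,\mu_k$. For each $i$, let $(\varphi_{ib})_{b\in A_i}$ be a finite continuous partition of unity on $X_i$. For $a=(a_1,\dots,a_k)\in\prod A_i$ and $b\in A_i$, put
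$$\varphi_a=\varphi_{1a_1}\otimes\dots\otimes\varphi_{ka_k},\qquad m_{ib}=\mu_i(\varphi_{ib}).$$
The functions $\varphi_a$ sum to $1$, and
$$\sum_{a:\;a_i=b}\lambda(\varphi_a)=m_{ib}.\tag{1}$$
Define the probability measure
$$\lambda_\varphi=\sum_a\lambda(\varphi_a)\bigotimes_{i=1}^k\frac{\varphi_{ia_i}\,\mu_i}{m_{ia_i}}.\tag{2}$$
Terms with $\lambda(\varphi_a)=0$ are omitted. In the other terms the denominators are positive by (1).

**Lemma.** *For every open set $O\ni\lambda$, the partitions can be chosen so that $\lambda_\varphi\in O$ and every $\varphi_{ib}$ is strictly positive on $X_i$.*

*Proof.* There are $\varepsilon>0$ and finite sets $G_i\subset C(X_i,[0,1])$ such that $O$ contains every $\sigma\in P(X)$ satisfying $|\sigma(g)-\lambda(g)|\le k\varepsilon$ for all $g=g_1\otimes\dots\otimes g_k$ with $g_i\in G_i$. By compactness, choose the partitions so that every function in $G_i$ oscillates by at most $\varepsilon$ on each set $\{\varphi_{ib}>0\}$.

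For such a $g$ and a term of (2), let $c_a=\prod_i\mu_i(\varphi_{ia_i}g_i)/m_{ia_i}$. The $i$th factor is an average of $g_i$ over $\{\varphi_{ia_i}>0\}$, so $|g-c_a|\le k\varepsilon$ wherever $\varphi_a>0$. Consequently
$$|\lambda(g)-\lambda_\varphi(g)|=\Big|\sum_{a:\;\lambda(\varphi_a)>0}\lambda\big(\varphi_a\,(g-c_a)\big)\Big|\le k\varepsilon ,$$
and $\lambda_\varphi\in O$.

Now replace each $\varphi_{ib}$ by $(\varphi_{ib}+\delta)/(1+\delta|A_i|)$, where $\delta>0$. As $\delta\to0$, each term present in (2) converges to its original value, and the mass of each previously omitted term tends to $0$. Since $O$ is open, any sufficiently small $\delta$ will do. ∎

## 3 Result

**Theorem.** *Let $X_1,\dots,X_k$ be nonempty compact Hausdorff spaces. Then the marginal map $M$ is open. Equivalently, the correspondence*
$$(\mu_1,\dots,\mu_k)\longmapsto\Big\{\lambda\in P\Big(\prod X_i\Big): \lambda\text{ has marginals }\mu_1,\dots,\mu_k\Big\}$$
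*is continuous in the Vietoris topology.*

*Proof.* Let $O\subset P(X)$ be open, let $\lambda\in O$, and put $\mu=M(\lambda)$. Take strictly positive partitions as in the Lemma. For $\nu=(\nu_1,\dots,\nu_k)\in\prod P(X_i)$, shift their members by constants:
$$\psi_{ib}=\varphi_{ib}+m_{ib}-\nu_i(\varphi_{ib}).\tag{3}$$
Then
$$\sum_b\psi_{ib}=1+1-1=1,\qquad \nu_i(\psi_{ib})=m_{ib}.$$
All the $\psi_{ib}$ are positive when $\nu$ belongs to
$$V=\{\nu:\ \nu_i(\varphi_{ib})<m_{ib}+\min\varphi_{ib}\ \text{ for all } i,b\}.$$
This set is open, and it contains $\mu$ because $\min\varphi_{ib}>0$. For $\nu\in V$, each $\psi_{ib}\nu_i/m_{ib}$ is a probability measure, and hence so is
$$s(\nu)=\sum_a\lambda(\varphi_a)\bigotimes_{i=1}^k\frac{\psi_{ia_i}\,\nu_i}{m_{ia_i}}.\tag{4}$$
By (1), the $i$th marginal of $s(\nu)$ is
$$\sum_b m_{ib}\,\frac{\psi_{ib}\,\nu_i}{m_{ib}}=\nu_i .$$
Thus $M(s(\nu))=\nu$.

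The map $s\colon V\to P(X)$ is continuous, since $s(\nu)(g_1\otimes\dots\otimes g_k)$ is a polynomial in the numbers $\nu_i(g_i)$, $\nu_i(\varphi_{ib})$ and $\nu_i(\varphi_{ib}g_i)$. At $\nu=\mu$ the shifts vanish, so $s(\mu)=\lambda_\varphi\in O$. Therefore $s^{-1}(O)$ is an open neighbourhood of $\mu$ contained in $M(O)$. ∎

The proof gives more than openness: on a neighbourhood of $M(\lambda)$, the map $M$ has a continuous section with values in any prescribed neighbourhood of $\lambda$. It also yields the two extensions indicated at the end of [8].

**Infinite products.** The theorem holds for any family of nonempty compact Hausdorff spaces, and transfinite induction is not needed. A basic neighbourhood of $\lambda$ is described by functions of finitely many coordinates. Choose the partitions on those factors as above, and take the one-element partition $\{1\}$ on all the others. The corresponding factors in (4) are then simply the $\nu_i$, and the rest of the proof is unchanged.

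**Convex sets of measures.** Let $\mathrm{cc}P(X)$ be the space of nonempty compact convex subsets of $P(X)$, with the Vietoris topology. For finitely many factors, the map $\mathrm{cc}P(X)\to\prod \mathrm{cc}P(X_i)$ induced by the marginals is open as well.

To see this, write $\langle O_1,\dots,O_n\rangle$ for the family of sets that lie in $\bigcup O_j$ and meet each of the open sets $O_j$. Let $K\in\mathrm{cc}P(X)$ belong to this family. By local convexity, $K$ has a closed convex neighbourhood $C\subset\bigcup O_j$ in $P(X)$. Since $M$ is open, we can cover $M(K)$ by finitely many open boxes $\prod_i V_{li}$, $l=1,\dots,r$, each meeting $M(K)$ and contained in $M(C)$. We include among them, for every $j$, a box contained in $M(O_j\cap C)$.

The set $\langle V_{1i},\dots,V_{ri}\rangle$ is then a neighbourhood of the $i$th marginal image of $K$. Choose $B_i\in\mathrm{cc}P(X_i)$ in these neighbourhoods. The product $\prod B_i$ meets every box, and every point of $B_i$ is the $i$th coordinate of a point of $\prod B_i$ lying in some box. Hence the compact convex set $C\cap M^{-1}(\prod B_i)$ belongs to $\langle O_1,\dots,O_n\rangle$ and has marginal images exactly $B_1,\dots,B_k$.
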